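# IMPLIED CORRELATIONS IN RECURSIVE CAUSAL MODELS ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian recursive causal model the correlations on the edges of the graph determine all the others. We let $m$ edge correlations vary over a closed box in $(-1,1)^m$, hold the rest fixed, and ask which functions can arise as the correlation of two vertices. We prove that, with the graph allowed to depend on the function, they are exactly the analytic algebraic functions with values in $(-1,1)$. Undirected graphs suffice, and the fixed correlations can be taken rational when the function is algebraic over the rationals. In particular, every real algebraic number in $(-1,1)$ is implied by rational edge correlations on some graph. Thus a path analysis rule written in terms of edge correlations and valid for all graphs must be able to express a root of the general equation of every degree.

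*Mathematics subject classification*: 62 H 22, 62 R 01, 14 P 20, 15 A 83.
*Keywords and phrases*: path analysis, covariance selection, positive definite completion, Nash functions, universality.

## Introduction

The path analysis rules of Wright (1921) recover the correlations of a system of variables from quantities written on the edges of a graph. Kiiveri, Speed and Carlin (1984, Proposition 3) proved such a rule for recursive causal graphs, in which the exogenous variables carry an undirected graph of their own. Their formula takes all the exogenous covariances as given, whether or not they belong to edges. They remark that when the exogenous graph is decomposable there is a finer rule, which uses only the covariances on its edges. How far can that remark be extended?

The question makes sense for every graph, since Dempster (1972) showed that the variances and edge covariances determine a Gaussian Markov distribution. Its covariance matrix is the completion of largest determinant, see Grone *et al.* (1984), and is usually found by iteration, see Speed and Kiiveri (1986). The dependence on the edge values is rational precisely for decomposable graphs, see Sturmfels and Uhler (2010) and Améndola *et al.* (2024). For other graphs attention has centred on the degree of the equations. It is five for the four-cycle, and has been found for the graphs $K_{2,n}$ by Uhler (2012), for all cycles by Dinu and Vodička (2025), and for graphs one edge short of decomposable by Metya (2026). These results show that the equations can be large. They leave open the possibility that the solutions form a special class of algebraic functions, for which a special calculus might exist.

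We show that they do not. On a closed box in $(-1,1)^m$, every analytic algebraic function with values in $(-1,1)$ is *exactly* an implied correlation of some graph, regarded as a function of the correlations on $m$ of its edges. No other function is. The graph depends on the function, it is dense, and we give no bound on its size.

Theorems of this kind are known for linkages, see Kempe (1876) and Kapovich and Millson (2002). The closest statistical result known to us is that of Boege (2021), who showed that all real algebraic numbers are needed to realise Gaussian systems of conditional independence and dependence statements. Such proofs join together small devices, each of which enforces one arithmetic operation. That method does not apply directly here. Our matrices are nonsingular, so the edge values force no equation on the missing entries of a completion. Those entries are settled by a single strictly concave maximisation, in which a newly attached device will generally disturb the others. We therefore cancel all the disturbances at once, by a convexity argument.

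In Section 2 we state the theorem and reduce it to one construction. Section 3 produces a family of covariance matrices in which the cancellation takes place, and Section 4 turns this family into a graph.

## 2. General results

2.1. *Implied correlations.* A *recursive causal graph* $\mathfrak G$ has exogenous vertices, some pairs of which are joined by undirected edges, and endogenous vertices, which receive directed edges. There are no directed cycles. We write $D_j$ for the set of vertices sending an edge to $j$, and order the vertices so that the exogenous ones come first and each $j$ follows $D_j$. A positive definite correlation matrix $R=(\rho_{gh})$ is *Markov* over $\mathfrak G$ if

(i) the inverse of its exogenous submatrix vanishes at every pair of distinct non-adjacent vertices; and

(ii) the regression of each endogenous $j$ on the earlier vertices involves only $D_j$.

This is the Gaussian form of the Markov property in Kiiveri, Speed and Carlin (1984, Proposition 1). An undirected graph is the special case with no endogenous vertices.

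The following is known; for the directed part see Ben-David and Rajaratnam (2012).

LEMMA 1. *A Markov correlation matrix is determined by its entries on the edges. The possible arrays of edge entries form an open set, on which $R$ is an analytic function whose graph is semialgebraic over $\mathbb Q$.*

PROOF. Let $K$ range over the positive definite matrices with the zeros required in (i). On this convex set $\log\det K$ has negative definite Hessian, and its gradient is given by the diagonal and edge entries of $K^{-1}$. The gradient map is therefore an analytic diffeomorphism onto an open set.

Now add the endogenous vertices in order. With $D=D_j$, condition (ii) says that $\rho_{jh}=R_{jD}R_{DD}^{-1}R_{Dh}$ for all earlier $h$. Positive definiteness is preserved if and only if $R_{jD}R_{DD}^{-1}R_{Dj}<1$. All the conditions used are semialgebraic over $\mathbb Q$. ∎

Throughout the paper $m\geqslant1$, and $B\subset(-1,1)^m$ is a *closed box*, that is, a product of compact intervals, some of which may be points. Choose $m$ distinct *variable edges* $e_1,\dots,e_m$ of $\mathfrak G$, a constant for each other edge, and two distinct vertices $g,h$. Suppose that for every $x\in B$ there is a Markov correlation matrix with $x_i$ on $e_i$ and the chosen constants on the other edges. We then call $x\mapsto\rho_{gh}$ an *implied correlation function* of $\mathfrak G$.

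EXAMPLE 1. Put the correlation $\frac12$ on each edge of a four-cycle. By symmetry both diagonals have the same correlation $\rho$, which maximises $(1-\rho)^2((1+\rho)^2-1)$. Hence $\rho=(\sqrt3-1)/2$. On a decomposable graph, rational edge correlations could only imply a rational number.

2.2. *Nash functions.* We call $f:B\to\mathbb R$ a *Nash function* if it has an analytic extension to a neighbourhood of $B$ which satisfies $F(x,f(x))=0$ for a non-zero real polynomial $F$. It is *Nash over $\mathbb Q$* if $F$ can be given rational coefficients.

A *regular system* for $f$ consists of an analytic vector function $y=(y_1,y_2,\dots)$ on an open box containing $B$, and a vector $P$ of as many polynomials as $y$ has components, such that $y_1=f$ on $B$ and

$$P(x,y(x))=0,\qquad \det\frac{\partial P}{\partial y}(x,y(x))\neq0 .$$

We use the theorem of Artin and Mazur (1965), see Bochnak, Coste and Roy (1998, Theorem 8.4.4). For a Nash function $f$ on an open box in $\mathbb R^m$, it gives a Nash map $y$ such that $x\mapsto(x,y(x))$ is a diffeomorphism onto an open subset of a nonsingular $m$-dimensional real algebraic set, and $f$ is a polynomial in $(x,y(x))$.

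LEMMA 2. *Every Nash function has a regular system. If it is Nash over $\mathbb Q$, then $P$ can be given rational coefficients.*

PROOF. Let the entries of $\tilde P$ generate the ideal of the algebraic set just mentioned. Along the graph of $y$ the matrix $\partial\tilde P/\partial y$ has full column rank, and so $P=(\partial\tilde P/\partial y)^T\tilde P$ has nonsingular Jacobian there. Adjoin $f$ as a first component, with the equation expressing it as a polynomial in $(x,y)$.

Suppose that $F$ is rational. Take a closed box $B_0$ with rational corners, containing $B$ in its interior and lying in the domain of $y$. The graph of $f$ over $B_0$ is the closure of a union of cells in a cylindrical decomposition adapted to $F$ and $B_0$, so it is definable with algebraic parameters. Consider the following assertion: there are coefficients for $P$, and for a semialgebraic description of a continuous $y$ on $B_0$, both of the same format as those above, such that $y_1=f$ and the two displayed conditions hold. This is a true first-order statement. By Tarski's transfer principle it can be satisfied with real algebraic coefficients, and the resulting $y$ is analytic by the implicit function theorem. Finally, write the coefficients of $P$ as rational polynomials in one algebraic number. Adjoin that number as a component of $y$, with its minimal polynomial as its equation. ∎

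2.3. *The main theorem.*

THEOREM. *Let $B\subset(-1,1)^m$ be a closed box. The following are equivalent for a function $f:B\to\mathbb R$:*

(1) *$f$ is an implied correlation function of some recursive causal graph;*

(2) *$f$ is an implied correlation function of some undirected graph whose vertex set is the union of two cliques, with pairwise disjoint variable edges;*

(3) *$f$ is a Nash function and $|f|<1$ on $B$.*

*They remain equivalent if the constants in* (1) *and* (2) *are required to be rational, and $f$ in* (3) *is required to be Nash over $\mathbb Q$.*

PROOF. (2) *implies* (1). This is immediate.

(1) *implies* (3). By Lemma 1, $f$ extends to an analytic semialgebraic function near $B$. Its graph has empty interior, so it lies in the zero set of a non-zero polynomial, which can be taken rational if the constants are rational. Positive definiteness gives $|f|<1$.

(3) *implies* (2). Proposition 3 below proves (2), with rational constants, whenever $|f|<1$ and $f$ has a regular system with rational coefficients. Together with Lemma 2 this settles the case over $\mathbb Q$.

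In the real case, scale a regular system so that its vector $t_0$ of coefficients has entries in $(-1,1)$, and regard the coefficients as further variables $t$. The implicit function theorem gives an analytic solution $y(x,t)$ near the box $B\times\{t_0\}$. It satisfies a regular system with integer coefficients, so Proposition 3 applies on that box. The edges carrying $t_0$ are then counted among the constant ones. ∎

COROLLARY. (i) *A real number is the correlation of two distinct vertices in a Markov correlation matrix with rational edge entries, over some recursive causal graph, if and only if it is algebraic and lies in $(-1,1)$.*

(ii) *For every $m$ there is an undirected graph with rational constants having an implied correlation function $\rho$ which satisfies*

$$\rho^m+x_1\rho^{m-1}+\dots+x_m=0$$

*on a box with non-empty interior.*

PROOF. Necessity in (i) follows from Lemma 1. For sufficiency take $m=1$, $B=\{0\}$ and $f$ constant. For (ii), take a small box around the coefficients of a monic polynomial with $m$ distinct real roots near zero, and let $f$ be one of the roots. ∎

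REMARK. In (i) we may take the graph undirected, and its edge entries can be completed to a rational positive definite matrix. With this as sample covariance matrix, the given algebraic number is the maximum likelihood estimate of a correlation in a covariance selection model.

EXAMPLE 2. Let $T$ be a Chebyshev polynomial of any degree. There is a graph with rational constants in which, as a single edge correlation $x$ moves through $[-0.99,0.99]$, another correlation is exactly $0.99\,T(x)$. Thus there is no bound, valid for all graphs, on how often an implied correlation changes sign as one edge correlation increases.

## 3. Balanced systems

In this section and the next, $f:B\to(-1,1)$ has a regular system with rational coefficients. We put

$$w_{2i-1}=\frac1{1+x_i},\qquad w_{2i}=\frac1{1-x_i}\qquad(1\leqslant i\leqslant m).$$

3.1. *Coordinates.* Choose an open box $\Omega\supset B$ whose closure lies in $(-1,1)^m$ and in the domain of $y$, and a rational $\theta\in(0,1)$, such that $|y_1|\leqslant\theta^4$ on $\Omega$.

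LEMMA 3. *There are an analytic map $z=(z_0,\dots,z_n):\Omega\to\mathbb R^{n+1}$ and rational polynomials $P_0,\dots,P_{n-m}$ in $\zeta=(\zeta_0,\dots,\zeta_n)$, vanishing on $\Gamma=z(\Omega)$, with the following properties.*

(i) *$z_0>0$ and $z_1=y_1/\theta^3$. Each $x_i$ and each $w_j$ is a rational multiple of one of $z_2,\dots,z_n$.*

(ii) *$P_0=|\zeta|^2-1$, and the other $P_i$ do not involve $\zeta_0$.*

(iii) *Consider the Jacobian of $P_1,\dots,P_{n-m}$ with respect to the coordinates other than $\zeta_0$ and those of $x$. On $\Gamma$ it has an inverse whose entries are rational polynomials in $z$.*

PROOF. Adjoin the $w_j$ to the regular system, with equations $(1\pm x_i)w_j=1$, and let $D$ be the Jacobian determinant of the enlarged system. Adjoin also $\delta=1/D$, with equation $\delta D=1$. The Jacobian determinant is now $D^2$, whose reciprocal is $\delta^2$.

Let $z_2,\dots,z_n$ be the $x_i$, the $w_j$, $\delta$ and the components of $y$ after the first, all multiplied by a rational number so small that $z_1^2+\dots+z_n^2<1$ on $\Omega$. Define $z_0>0$ by $|z|^2=1$. ∎

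We regard $x_i$ and $w_j$ also as linear forms in $\zeta$. Let $S$ be the set of all real common zeros of the $P_i$. It is compact, and $\Gamma$ is open in $S$ by the implicit function theorem. Let $A=\mathbb Q[z_0,\dots,z_n]$, a ring of analytic functions on $\Omega$, and let $\mathbb F$ be its field of fractions. Differentiating the equations and using (iii), we find

$$\frac{\partial z_l}{\partial x_i}\in A\quad(l\geqslant1),\qquad z_0\frac{\partial z_0}{\partial x_i}\in A. \tag{1}$$

Most of our identities will hold in the ring

$$\mathcal R=A\otimes_{\mathbb Q}\mathbb F .$$

We write $a$ for $a\otimes1$ and $a'$ for $1\otimes a$, and put $\Delta a=a-a'$. The same notation is applied entry by entry to vectors and matrices. A real polynomial identity in $(\zeta,\zeta')$, modulo the $P_i(\zeta)$ and $P_i(\zeta')$, gives an identity in $\mathcal R\otimes_{\mathbb Q}\mathbb R$.

EXAMPLE 1 (continued). It matters that tensor products are taken over $\mathbb Q$. In such a product the irrational constant $\rho$ has $\Delta\rho\neq0$, whereas $\Delta\frac12=0$. Thus $\Delta R$ is supported on the non-edges, where $K=R^{-1}$ vanishes, and so $\operatorname{tr}(K'\Delta R)=0$. Our plan is to arrange an identity of this type first and to find the graph afterwards.

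3.2. *A concave function.* The next lemma supplies the one negative term against which all the others will be cancelled.

LEMMA 4. *There are rational polynomials $c,\lambda_1,\dots,\lambda_{2m}$ in $\zeta$, and a symmetric matrix $H$ of rational polynomials in $(\zeta,\zeta')$, such that, with $S_+=\{\zeta\in S:c(\zeta)\geqslant0\}$:*

(i) *$c>0$ on $z(B)$, $S_+\subset\Gamma$, and every $\lambda_j$ is positive on $S_+$;*

(ii) *$H$ is positive definite on $S\times S_+$;*

(iii) *in $\mathcal R$ we have*

$$\gamma:=\Delta c+\sum_j\lambda_j'\,\Delta w_j=-\Delta z^TH\,\Delta z .$$

PROOF. *A smooth model.* Choose rational $a_j>\max_Bw_j$ so that the closed box $B_1=\{x\in(-1,1)^m:w_j\leqslant a_j\text{ for all }j\}$ lies in $\Omega$. Put $\varphi_j(t)=2(t/a_j)^\kappa$, with $\kappa$ even and so large that $\sum_j\varphi_j(w_j)<1$ on $B$. Take a smooth $\chi:\mathbb R^{n+1}\to[0,2]$ which is $0$ near $z(B_1)$, and is $2$ on $S\setminus\Gamma$ and near the hyperplane $\zeta_0=0$. Define

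$$c^*=1-\sum_j\varphi_j(w_j)-\chi,\qquad\lambda_j^*=\frac{d\varphi_j}{dt}(w_j).$$

Then $c^*>0$ on $z(B)$ and $c^*\leqslant-1$ on $S\setminus z(\operatorname{int}B_1)$. Hence $S_*=\{\zeta\in S:c^*\geqslant-\frac12\}$ is a compact subset of $z(\operatorname{int}B_1)$, and the $\lambda_j^*$ are positive on it. Consider

$$\gamma^*(\zeta,\zeta')=c^*(\zeta)-c^*(\zeta')+\sum_j\lambda_j^*(\zeta')\big(w_j(\zeta)-w_j(\zeta')\big).$$

Each $\varphi_j$ is strictly convex, with positive second derivative on $t>0$. The $w_j$ separate the points of $\Gamma$, while $\chi=2$ on the rest of $S$. It follows that

(a) $\gamma^*(\zeta,\zeta')<0$ whenever $\zeta\in S$, $\zeta'\in S_*$ and $\zeta\neq\zeta'$;

(b) if $z(x')\in S_*$, then $x\mapsto\gamma^*(z(x),z(x'))$ has a critical point at $x'$, with negative definite Hessian.

*Passage to polynomials.* Approximate $c^*$ in $C^3$ on the closed unit ball by a rational polynomial $\tilde c$, and put

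$$c=\tilde c-\zeta_0\,(\partial_0\tilde c)(0,\zeta_1,\dots,\zeta_n).$$

Since $\partial_0c^*$ vanishes on $\zeta_0=0$, the polynomial $c$ approximates $c^*$ in $C^2$. Moreover $\partial_0c$ is divisible by $\zeta_0$, so the derivatives $\partial c(z)/\partial x_i$ belong to $A$ by (1). Put $\lambda_{2i-1}=\lambda_{2i-1}^*$, and choose rational polynomials $\lambda_{2i}$ which on $\Gamma$ satisfy

$$\lambda_{2i}=-(1-x_i)^2\Big(\frac{\partial c(z)}{\partial x_i}-\lambda_{2i-1}w_{2i-1}^2\Big).$$

The same formula with $c^*$ gives $\lambda^*_{2i}$ on $z(B_1)$, so $\lambda_j$ is uniformly close to $\lambda_j^*$ there. For a close enough approximation we have $S_+\subset S_*$, and (i) holds.

Define $\gamma(\zeta,\zeta')$ as we did $\gamma^*$, using $c$ and the $\lambda_j$. The critical point in (b) is preserved exactly, by the choice of $\lambda_{2i}$. By compactness, the Hessian for $\gamma^*$ is uniformly negative definite on some fixed neighbourhood $|x-x'|\leqslant\eta$ of the diagonal, and $\gamma^*$ is bounded away from zero on the rest of $S\times S_*$. Both properties survive a close approximation. Hence $\gamma$ also satisfies (a) and (b).

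*The matrix $H$.* There are rational polynomials $b_i$ such that

$$\Phi(\zeta,\zeta')=c(\zeta)+\sum_j\lambda_j(\zeta')w_j(\zeta)-\sum_ib_i(\zeta')P_i(\zeta)$$

has zero gradient in $\zeta$ whenever $\zeta=\zeta'\in\Gamma$. Indeed $b_0=\partial_0c/2\zeta_0$ removes the $\zeta_0$ component, and by Lemma 3(iii) the other $b_i$ can be chosen to remove all remaining components except those of $x$. These then vanish too, because the choice of $\lambda_{2i}$ makes the gradient annihilate the tangent space of $\Gamma$. Write $\xi=\zeta-\zeta'$ and

$$H_0=-\int_0^1(1-t)\,\nabla_\zeta^2\Phi(\zeta'+t\xi,\zeta')\,dt .$$

Taylor's formula gives $\gamma=-\xi^TH_0\xi$ on $S\times\Gamma$, and also the corresponding identity in $\mathcal R$. Next put

$$g_i=\int_0^1\nabla P_i(\zeta'+t\xi)\,dt,\qquad H_1=|\xi|^2I-\xi\xi^T+\sum_ig_ig_i^T .$$

The matrix $H_1$ is positive semidefinite. Since $g_i\cdot\xi=P_i(\zeta)-P_i(\zeta')$, we have $\Delta z^TH_1\Delta z=0$ in $\mathcal R$.

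On $S\times S_+$ the kernel of $H_1$ is the line spanned by $\xi$ when $\zeta\neq\zeta'$, and is the tangent space of $\Gamma$ when $\zeta=\zeta'$. The form $H_0$ is positive definite on this kernel, by (a) in the first case and by (b) in the second. Consequently the form $H_1$ is positive on the compact set of points of $S\times S_+$ and unit vectors at which the form $H_0$ is non-positive. So $H=H_0+LH_1$ satisfies (ii) and (iii) for a large integer $L$. ∎

3.3. *Sums of squares.* We need the theorem of Putinar (1993), in the matrix form due to Scherer and Hol (2006). Let $g_1,\dots,g_r$ be real polynomials in variables $\xi$, and suppose that for some constant $a$ we can write $a-|\xi|^2=s_0+\sum s_ig_i$ with the $s_i$ sums of squares. Then every symmetric polynomial matrix which is positive definite on $\{g_1\geqslant0,\dots,g_r\geqslant0\}$ equals $Q_0+\sum g_iQ_i$, where each $Q_i$ is a finite sum of matrices $hh^T$ with $h$ a vector of real polynomials. Our constraints will be the $\pm P_i$ and $c$, and the hypothesis holds because of $P_0$.

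Put $\hat z=(1,z)$, so that $|\hat z|^2=2$. In $\mathcal R$ define

$$\sigma=\hat z\cdot\hat z',\qquad m_{ab}=\hat z_a\hat z_b'-\hat z_b\hat z_a',\qquad e=\sum_{a<b}m_{ab}^2=4-\sigma^2=\tfrac12(2+\sigma)|\Delta z|^2 .$$

Up to sign, each $\Delta z_l$ is one of the $m_{ab}$. From now on $d$ always stands for $1$ or $c$.

For small $\eta>0$, the matrix $H-\frac12\eta(1+c')(2+\sigma)I$ is positive definite on $S\times S_+$, and $\lambda_j-\eta(1+c)$ is positive on $S_+$. Apply the theorem just quoted to each, and divide by $c'$ and $c$ respectively. We obtain

$$-\frac\gamma{c'}=\eta e\Big(1+\frac1{c'}\Big)+\sum_i\frac{(h_i\cdot\Delta z)^2}{d_i'}\qquad\text{in }\mathcal R\otimes\mathbb R, \tag{2}$$

$$\frac{\lambda_j}c=\eta\Big(1+\frac1c\Big)+\sum_i\frac{s_{ji}^2}{d_{ji}}\qquad\text{in }\mathbb F\otimes\mathbb R, \tag{3}$$

with real polynomials $h_i$ and $s_{ji}$. Fix an integer $k\geqslant1$ larger than the degrees of these polynomials and of $c$.

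Let $A_k\subset A$ consist of the rational polynomials in $z$ of degree at most $k$. It is spanned by the entries of $v=\hat z^{\otimes k}$, and $|v|^2=2^k$. We shall work in three finite-dimensional rational vector spaces:

$$W=A_{2k}+c^{-1}A_{2k},$$
$$M=\operatorname{span}\{pq'm_{ab}:p,q\in A_{k-1}\},$$
$$J=\operatorname{span}\{t_1t_2/d':t_1,t_2\in M,\ d\in\{1,c\}\}.$$

Finally put $u=(\theta z,\ \varepsilon\,v\otimes v)$, with $\varepsilon>0$ rational and so small that the rational constant $|u|^2=\theta^2+4^k\varepsilon^2$ is less than $1$. The entries of $u$ span $A_{2k}$. We number them so that $u_1=\theta z_1$, which equals $f/\theta^2$ on $B$.

LEMMA 5. (i) *$\Delta p\in M$ for all $p\in A_k$, and $|\Delta u|^2/d'\in J$.*

(ii) *$-\gamma/c'$ belongs to $J$, and is an interior point of the convex cone in $J\otimes\mathbb R$ generated by the elements $t^2/d'$ with $t\in M\otimes\mathbb R$.*

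(iii) *$\lambda_j/c$ belongs to $W$, and is an interior point of the convex cone in $W\otimes\mathbb R$ generated by the elements $s^2/d$ with $s\in A_k\otimes\mathbb R$.*

PROOF. (i) For a monomial $p$, change its factors from primed to unprimed one at a time. For the second assertion, note that

$$|\Delta u|^2=\theta^2|\Delta z|^2+2\varepsilon^2(4^k-\sigma^{2k}),\qquad 4^k-\sigma^{2k}=\sum_{i<k}4^{k-1-i}\sum_{a<b}(\sigma^im_{ab})^2 .$$

(ii) Let $\mathbf t$ list the products of an entry of $\hat z^{\otimes(k-1)}$, an entry of $(\hat z')^{\otimes(k-1)}$ and an $m_{ab}$ with $a<b$. These span $M$, and $\mathbf t^T\mathbf t=4^{k-1}e$. The linear map

$$(Q_0,Q_1)\mapsto\mathbf t^TQ_0\mathbf t+\mathbf t^TQ_1\mathbf t/c'$$

takes pairs of real symmetric matrices onto $J\otimes\mathbb R$. It is therefore open, and it carries positive definite pairs into the interior of the cone. Thus $e(1+1/c')$ is an interior point, and by (2) so is $-\gamma/c'$. An element of $\mathcal R$ lying in $J\otimes\mathbb R$ lies in $J$.

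(iii) Argue in the same way, with $v$ in place of $\mathbf t$ and (3) in place of (2). ∎

We shall return to rational coefficients by means of the following fact.

(RC) *Let $E$ be a finite-dimensional rational vector space and $T\subseteq E$. A point of $E$ which is interior to the closed convex cone generated by $T$ in $E\otimes\mathbb R$ is a non-negative rational combination of elements of $T$.*

To see this, recall that a convex set and its closure have the same interior. By Carathéodory's theorem the point is a non-negative combination of linearly independent elements of $T$. The coefficients are then unique, and hence rational.

3.4. *Blocks.* Let $L$ be a positive rational number. A *block* is a matrix of one of three kinds: a *constant block* $(L)$, the $1\times1$ matrix $(Lc)$, or

$$\Sigma(p,q,L,d)=U\operatorname{diag}(L,\ I,\ d/L)\,U^T,\qquad U=\begin{bmatrix}1&0&0\\p&I&0\\0&q^T&1\end{bmatrix}.$$

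Here $p$ and $q$ are vectors over $A_k$ such that $p\cdot q=0$ and $|p|^2,|q|^2$ are rational constants. The third kind is the covariance matrix of a recursive system in which a first variable acts on a last one through a middle layer, with total effect $p\cdot q=0$. Because $p\cdot q=0$, we obtain $U^{-1}$ from $U$ by changing the signs of $p$ and $q$. The inverse $K$ of the block therefore has middle submatrix $I+Lqq^T/d$, and

$$\operatorname{tr}K=L^{-1}+\dim p+|p|^2+L(1+|q|^2)/d. \tag{4}$$

The condition on the lengths costs nothing. Any vector $p$ over $A_k$ can be written $p=Gv$ with $G$ rational. For a large integer $a$ we have $aI-G^TG=\tilde G^T\tilde G$ with $\tilde G$ rational, by diagonalisation and the four squares theorem. Then $\tilde p=\tilde Gv$ makes $|p|^2+|\tilde p|^2$ constant. Replacing $p,q$ by $(p,\tilde p,0)$ and $(q,0,\tilde q)$ changes neither $p\cdot q$ nor $p\cdot q'$. We call this *padding*.

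A *system* is a direct sum $\Sigma$ of blocks. It is positive definite on $B$ and has entries in $A_{2k}$. Its inverse $K$ has entries in $W$, and $\operatorname{tr}K\in\mathbb Q+\mathbb Q/c$. Let $\nu$ count its blocks which are of the second kind, or of the third kind with $d=c$. Define the *residue* of $\Sigma$ to be

$$\tau(\Sigma)=\operatorname{tr}(K'\Delta\Sigma)+|\Delta u|^2\operatorname{tr}K'+\frac{\nu}{c'}\sum_j\lambda_j'\Delta w_j\ \in\mathcal R .$$

It is additive over direct sums, and we call $\Sigma$ *balanced* if $\tau(\Sigma)=0$. The first term is the one met in Example 1. The second will account for auxiliary vertices added in Section 4, and the third for the variable edges.

PROPOSITION 1. *The residue of every block lies in $J$, and every element of $J$ is a non-negative rational combination of residues of blocks.*

PROOF. The first two kinds of block have residues

$$\frac{|\Delta u|^2}L\qquad\text{and}\qquad\frac\gamma{c'}+\frac{|\Delta u|^2}{Lc'}. \tag{5}$$

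For the third kind put $t=p\cdot q'$. Then

$$(U')^{-1}U=\begin{bmatrix}1&0&0\\\Delta p&I&0\\-t&\Delta q^T&1\end{bmatrix}.$$

With $\Lambda=\operatorname{diag}(L,I,d/L)$, the trace of $K'\Sigma$ is the sum of the squared entries of this matrix, entry $(a,b)$ having weight $\Lambda_{bb}/\Lambda_{aa}'$. It follows that

$$\tau=L^2\frac{t^2}{d'}+L\Big(|\Delta p|^2+\frac{|\Delta q|^2}{d'}\Big)+|\Delta u|^2\operatorname{tr}K'+\nu\frac\gamma{c'}. \tag{6}$$

Since $p'\cdot q'=0$, we have $t=\Delta p\cdot q'$. We shall only use blocks for which $t\in M$, and we make this part of the definition of the third kind. With that convention, Lemma 5 and (4) show that (5) and (6) lie in $J$.

Let $\mathcal C$ be the closed convex cone generated by the residues in $J\otimes\mathbb R$. Letting $L\to\infty$ in (5) gives $\gamma/c'\in\mathcal C$. Every $t\in M$ can be written $p\cdot q'$ with $p,q$ vectors over $A_k$, and then $p\cdot q=0$ because the multiplication map $a\otimes b\mapsto ab$ annihilates each $m_{ab}$. After padding we can use this pair in a block. By (4) and (6), $\tau/L^2\to t^2/d'$ as $L\to\infty$. Hence $\mathcal C$ contains $t^2/d'$ for all $t\in M$, and by continuity for all $t\in M\otimes\mathbb R$.

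Lemma 5(ii) now shows that $\mathcal C$ contains a neighbourhood of $-\gamma/c'$. As it also contains $\gamma/c'$, it contains a neighbourhood of zero and is the whole space. Apply (RC). ∎

PROPOSITION 2. *There is a balanced system $\Sigma$, whose order $N\geqslant2$ is a power of $2$, such that*

(i) *one of its blocks is the constant $(1-|u|^2)$;*

(ii) *the off-diagonal entries of $K=\Sigma^{-1}$ span $W$;*

(iii) *there are rational vectors $r_j$ with $2\,r_j^TKr_j=N^2\nu\lambda_j/c$ for $1\leqslant j\leqslant2m$.*

PROOF. Begin with the constant blocks $(1-|u|^2)$ and $(1)$. Add the two blocks with $p=0$, $q=(v,v)$, $L=1$ and $d\in\{1,c\}$. They secure (ii) and ensure that $\nu>0$.

For $s\in A_k$, padding gives a block with $p=0$ and $q_1=s$, whose inverse has a diagonal entry $1+Ls^2/d$. Dividing by $L$ and letting $L\to\infty$, we see that the closed cone generated by the diagonal entries of inverses of blocks contains every $s^2/d$. By Lemma 5(iii) and (RC), $\lambda_j/c$ is a non-negative rational combination of such entries. Add four copies of a block for each term of each of these combinations. By the four squares theorem, every positive rational multiple of $\lambda_j/c$ is now of the form $r^TKr$ with $r$ rational. This remains so when further blocks are added.

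Call the system obtained so far $\Sigma_0$. By Proposition 1, $-\tau(\Sigma_0)$ is a non-negative rational combination of residues of blocks. Clearing denominators gives a balanced system containing $\Sigma_0$. By (5), the block $(1)$ can be replaced by $a$ copies of the block $(a)$, for any positive integer $a$, without changing the residue. Choose $a$ to make the order a power of $2$, and then choose the $r_j$. ∎

## 4. Construction of the graph

We keep the system $\Sigma$ of Proposition 2 and take $N^2$ copies of it, indexed by $\mu$. Each variable of each copy will receive auxiliary variables which absorb the non-constant part of the covariances. An orthogonal transformation will then average certain entries of the inverse covariance matrix, and we first arrange that these averages vanish.

4.1. *Equalising the diagonal.* Index the rows of $\Sigma$ by the field with $N$ elements, and attach to each copy a permutation $\pi_\mu$ of this field. For the first $N(N-1)$ copies use all the invertible affine maps, and for the last $N$ use the translations once more. Two properties will be needed.

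- For each $a$, the value $\pi_\mu(a)$ runs through every row exactly $N$ times.
- If $a\neq b$ and $p\neq q$, one of the first $N(N-1)$ copies has $\pi_\mu(a)=p$ and $\pi_\mu(b)=q$.

Among the last $N$ copies single out two, the *input copy* and the *output copy*. Put $\Sigma^\mu=\Sigma+2\sum_jw_jr_jr_j^T$ for the input copy, and $\Sigma^\mu=\Sigma$ for all others. Let $p_0$ be the row of the block $(1-|u|^2)$.

LEMMA 6. *There are rational $N\times N$ matrices $G_l^\mu$, one for each copy $\mu$ and each entry $u_l$ of $u$, such that*

(i) *$\Sigma^\mu+\sum_lu_l\big(G_l^\mu+(G_l^\mu)^T\big)$ is a constant rational matrix for every $\mu$;*

(ii) *for every $l$ and $a$,*

$$\iota_{la}:=\sum_\mu\big[K(u_lI+G_l^\mu)\big]_{\pi_\mu(a),\pi_\mu(a)}=0;$$

(iii) *in the output copy, row $p_0$ of every $G_l^\mu$ is zero.*

PROOF. The $u_l$ span $A_{2k}$, so there are rational symmetric matrices $C_l^\mu$ such that $\Sigma^\mu-\sum_lu_lC_l^\mu$ is constant and rational. In the output copy we take them to vanish in row and column $p_0$. Put

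$$e_l=\sum_\mu\operatorname{tr}(KC_l^\mu)-2N^2u_l\operatorname{tr}K .$$

This lies in $W$, because $\operatorname{tr}K\in\mathbb Q+\mathbb Q/c$. Since $|u|^2$ is a rational constant, $-2\,\Delta u\cdot u'=|\Delta u|^2$. Using Proposition 2(iii), we obtain

$$\sum_l\Delta u_l\,e_l'=N^2\operatorname{tr}(K'\Delta\Sigma)+2\sum_j\Delta w_j\,r_j^TK'r_j+N^2|\Delta u|^2\operatorname{tr}K'=N^2\tau(\Sigma)=0 .$$

In other words, $\sum_lu_l\otimes e_l=1\otimes\sum_lu_le_l$.

The entries of $K$ span $W$. Hence there is a $\mathbb Q$-linear map $\Psi$ from $\mathbb F$ to the rational symmetric matrices such that $\operatorname{tr}(K\Psi(\omega))=\omega$ for all $\omega\in W$. Applying $\Psi$ to the second factor of the last identity shows that $\sum_lu_l\Psi(e_l)$ is a constant rational matrix. We may therefore subtract $\Psi(e_l)$ from $C_l^\mu$ in the input copy, after which every $e_l$ is zero.

Now take $G_l^\mu=-\frac12C_l^\mu$. Then (i) and (iii) hold, and $\sum_a\iota_{la}=-\frac12e_l=0$. By the first property of the permutations, the terms $u_lI$ contribute $Nu_l\operatorname{tr}K$ to $\iota_{la}$. So every $\iota_{la}$ lies in $W$.

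It remains to make the individual terms vanish. Given $a\neq b$ and $p\neq q$, choose one of the first $N(N-1)$ copies with $\pi_\mu(a)=p$ and $\pi_\mu(b)=q$. Add a rational number $\beta$ to entry $(q,p)$ of $G_l^\mu$, and subtract it from entry $(p,q)$. This preserves (i) and (iii). It adds $\beta K_{pq}$ to $\iota_{la}$, subtracts the same from $\iota_{lb}$, and changes no other $\iota$. By Proposition 2(ii), such moves can transfer any element of $W$ from one term to another. Since the terms have sum zero, they can all be made zero. ∎

4.2. *Structural equations.*

PROPOSITION 3. *If $f:B\to(-1,1)$ has a regular system with rational coefficients, then statement* (2) *of the theorem holds with rational constants.*

PROOF. Fix $x\in B$. The graph and the constants defined below will not depend on it. Take the following mutually independent centred Gaussian vectors:

- for each $i$, a pair $(U_{2i-1},U_{2i})$ with unit variances and correlation $x_i$;
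- for each $\mu$, a vector $V^\mu$ with covariance matrix $\Sigma(x)$;
- for each $\mu$ and $l$, a standard vector $Z_l^\mu$ of length $N$.

The variables $T_{2i-1}=U_{2i-1}+U_{2i}$ and $T_{2i}=U_{2i-1}-U_{2i}$ are independent, and $\operatorname{Var}T_j=2/w_j$. Define

$$\text{(SE)}\qquad X^\mu=V^\mu+\sum_l(u_lI+G_l^\mu)Z_l^\mu+\sum_jw_jT_jr_j,$$

where the last sum is present only in the input copy. The joint distribution of the $X$'s, $Z$'s and $U$'s is nonsingular. Different $X^\mu$ are independent, and

$$\operatorname{Var}X^\mu=\Sigma^\mu+|u|^2I+\sum_lu_l\big(G_l^\mu+(G_l^\mu)^T\big)+\sum_lG_l^\mu(G_l^\mu)^T .$$

This is constant and rational by Lemma 6(i). So are the covariances of the $X$'s with the $U$'s, since $\operatorname{Cov}(X^\mu,T_j)=2r_j$ in the input copy.

Stack the copies into vectors $X$ and $Z_l$. Then $\operatorname{Cov}(X,Z_l)$ is $u_lI$ plus a constant rational matrix. The joint density given by (SE) shows that the $(X,Z_l)$ submatrix of the inverse covariance matrix is block diagonal, with blocks $-K(u_lI+G_l^\mu)$.

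*Mixing the copies.* Since $N$ is a power of $2$, Sylvester's construction gives an orthogonal matrix $(O_{\alpha\mu})$ of order $N^2$ with entries $\pm1/N$. Put

$$X_{\alpha a}=\sum_\mu O_{\alpha\mu}X^\mu_{\pi_\mu(a)},\qquad Z_{l\alpha a}=\sum_\mu O_{\alpha\mu}(Z_l^\mu)_{\pi_\mu(a)} .$$

This applies one and the same rational orthogonal transformation to $X$ and to each $Z_l$. The new $Z$'s are again independent and standard. The only covariances which are not rational constants are possibly those within the pairs $(U_{2i-1},U_{2i})$ and $(X_{\alpha a},Z_{l\alpha a})$. At a pair of the latter kind, the entry of the inverse covariance matrix is $-\iota_{la}/N^2$, and this is zero by Lemma 6(ii).

*Standardising.* Choose an integer $L$ with $L^2$ larger than every $\operatorname{Var}X_{\alpha a}$, and vectors $b_{\alpha a}\in\mathbb Q^4$ with $|b_{\alpha a}|^2=L^2-\operatorname{Var}X_{\alpha a}$. Adjoin an independent standard vector $E=(E_1,\dots,E_4)$, and replace $X_{\alpha a}$ by

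$$\hat X_{\alpha a}=(X_{\alpha a}+b_{\alpha a}\cdot E)/L .$$

All variances are now $1$. The entries of the inverse covariance matrix between $\hat X$'s and $Z$'s are $L$ times the previous ones, so the zeros just found remain.

*The vertices $g$ and $h$.* In the output copy let $X^\circ=X^\mu_{p_0}$ and $Z^\circ=(Z_1^\mu)_{p_0}$. By Lemma 6(iii) and Proposition 2(i), both have variance $1$, and their covariance is $u_1=f/\theta^2$. Moreover $X^\circ$ is a fixed rational combination of the $\hat X$'s and $E$'s, and $Z^\circ$ is a fixed rational combination of the $Z$'s. Put

$$Y_g=\theta X^\circ+\epsilon_g,\qquad Y_h=\theta Z^\circ+\epsilon_h,$$

with new independent Gaussian errors of variance $1-\theta^2$. Then $Y_g$ and $Y_h$ have unit variances and correlation $f(x)$.

*The graph.* Let one clique consist of the $\hat X$'s, $E$'s, $U$'s and $Y_g$, and the other of the $Z$'s and $Y_h$. Join every vertex of the first to every vertex of the second, omitting the pairs $\{\hat X_{\alpha a},Z_{l\alpha a}\}$ and all pairs containing $Y_g$ or $Y_h$.

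Adjoining $Y_g$ multiplies the joint density by a factor involving only the first clique, and adjoining $Y_h$ by a factor involving only the second. Hence the inverse correlation matrix vanishes at every omitted pair, and the correlation matrix is Markov over this graph. The disjoint edges $\{U_{2i-1},U_{2i}\}$ carry the correlations $x_i$. The correlations of $Y_g$ and $Y_h$ with the other members of their own cliques are rational constants, and we have already seen that the same is true on all remaining edges. Since $\rho_{gh}=f(x)$, the proposition is proved, and with it the theorem. ∎

REMARKS. (i) Several functions on the same box, each satisfying (3) of the theorem, can be realised in one undirected graph. The $U$'s form a clique and have the same distribution in each construction, so we may identify them and make the remaining parts conditionally independent given the $U$'s.

(ii) The proof uses large cliques and specially chosen constants. We do not know whether the theorem holds for planar graphs or for graphs of bounded treewidth, nor how the least number of vertices grows with the degree of $f$.

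## 5. Acknowledgements

The problem comes from the remarks surrounding Proposition 3 of Kiiveri, Speed and Carlin (1984), and the blocks of Section 3.4 are instances of their triangular factorisation. The idea of writing the gap between a concave polynomial and its tangent as a quadratic form, and applying a matrix Positivstellensatz to that form, is taken from the work of Helton and Nie (2010) on semidefinite representations of convex sets. The last step in the proof of Lemma 4 is the standard argument for Finsler's lemma.
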